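# Variance Reduction for the Weighted Kaplan–Meier Estimator When the Time-Varying Propensity Score Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

## Introduction

In a recent letter, Zhang, Shao and Ye [1] (henceforth ZSY) derived the variance of the inverse probability of treatment weighted Kaplan–Meier (KM) estimator of Xie and Liu [2] when the propensity score is fitted by logistic regression. Fitting the weights gives a variance no larger than using the true ones, and that variance can be estimated consistently. This requires no model for survival given the covariates, and no smoothness of the censoring hazard in time. It does require that treatment be settled at baseline and that censoring be unrelated to the covariates.

This note asks whether these properties survive when subjects stop treatment or drop out in response to covariates measured during follow-up. The classical efficiency theory [3, 4] models the hazard of such exits with coefficients that are constant in time. Satten, Datta and Robins [5] let the coefficients vary freely, but take the hazard to be linear in the covariates. Nonparametric doubly robust methods [6, 7] require the outcome regressions to be estimated as well. At a single time point one good model is enough [8–10], but those arguments start from a consistent fit of that model. If the exit model changes arbitrarily from visit to visit and visits outnumber subjects, no consistent fit exists. We know of no result giving the efficiency gain in that case, even for logistic regression.

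We show that the gain survives in full. Suppose that at each visit the exit probability belongs to a known class with a finite uniform entropy integral. The number of visits, the changes between visits, the covariate process and the survival distribution may be arbitrary. We construct an asymptotically normal estimator of the survival probability, together with a consistent variance estimator. Its asymptotic variance is at most that of the KM estimator with the true weights, less the part explained by the scores of the exit model. The complexity threshold is sharp: for a class that contains a positive constant and has fat-shattering dimension of order $\epsilon^{-\rho}$, such an estimator exists if and only if $\rho<2$.

## Variance Formula for a Corrected Weighted Estimator

Fix a treatment strategy and a time $t$. Divide follow-up to $t$ into visits $k=1,\dots,K$, on a grid that may be arbitrarily fine. Let $R_k=1$ if the subject reaches visit $k$ alive, uncensored and following the strategy, with $R_1=1$. Let $H_k$ be the whole record up to that visit, including $R_k$, all earlier data and the current covariates.

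The subject may then *exit* ($D_k=1$), by leaving the strategy or being censored. A subject who stays may fail before the next visit, so $0\le R_{k+1}\le R_k-D_k$. Put $p_k=\Pr(D_k=1\mid H_k)$. We observe $n$ independent, identically distributed subjects and wish to estimate $S$, defined in Table 1. Under sequential ignorability, $S$ is the potential survival probability at $t$. In the setting of ZSY, $D_1$ indicates receipt of the other treatment, and for $k\ge2$ the probability $p_k$ is constant on $\{R_k=1\}$.

Our model is

$$p_k=a_kf_k(H_k),\qquad f_k\in\mathcal F_k,\qquad 0<a_k\le1-\kappa,\qquad \sum_ka_k\le A. \tag{1}$$

The bounds $a_k$ are known and express positivity. For example, $a_k$ may be a bound on the exit hazard times the length of the interval. Each $\mathcal F_k$ is a known class of $[0,1]$-valued functions that vanish when $R_k=0$. For measurability, we assume that it lies in the pointwise closure of a countable subclass. Nothing links $f_k$ to $f_{k+1}$.

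Let the nonincreasing function $N(\epsilon)$ bound the $L_2(Q)$ covering numbers of every $\mathcal F_k$, with centers in the class, for every finitely supported probability measure $Q$. We assume

$$\Psi(x)=\int_0^x\sqrt{\log 2N(\epsilon)}\,d\epsilon<\infty. \tag{2}$$

*Table 1. Notations*

| Notation | Definition |
|---|---|
| $W_k$ | $\prod_{l\le k}(1-p_l)^{-1}$, with $W_0=1$ |
| $S_k$, $S$ | $E(W_kR_{k+1})$ and $S_K$ |
| $V$ | $W_KR_{K+1}$ |
| $e_k$, $v_k$ | $D_k-p_k$ and $p_k(1-p_k)$ |
| $b_k$ | $V/(1-p_k)$ |
| $m_k^*$ | $E(b_k\mid H_k)$ |
| $m_k^{\mathrm{KM}}$ | $W_kS/S_{k-1}$ |
| $\ell(x)$ | $-\log(1-x)$ |
| $M$ | $1+\exp(A/\kappa)/\kappa$ |
| $\mathcal D_k$ | Convex hull of $\mathcal F_k\cup(-\mathcal F_k)$ |

With the true weights, the KM estimator is

$$\prod_k\frac{\sum_iW_{ik}R_{i,k+1}}{\sum_iW_{ik}(R_{ik}-D_{ik})}.$$

Linearizing each ratio and using $W_{k-1}R_k-W_k(R_k-D_k)=W_ke_k$ gives its influence function $\varphi$. The efficient influence function $\varphi^*$ has the same form [3]:

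$$\varphi=V-S+\sum_km_k^{\mathrm{KM}}e_k,\qquad \varphi^*=V-S+\sum_km_k^*e_k,\qquad \sigma_*^2=E\varphi^{*2}.$$

Moving each $p_k$ in a direction $h_k$ produces the score $\sum_kh_ke_k/v_k$. Accordingly, let $\mathcal S(\tau)$ be the set of square integrable variables $\sum_kg_k(H_k)e_k$ with $v_kg_k\in\tau a_k\mathcal D_k$ for all $k$. It contains zero.

Below, "uniformly" means over all $K$, all bounds and classes, and all laws that satisfy (1) and (2) with the same $A$, $\kappa$ and $N$, and have $S\ge\kappa$ and $\sigma_*\ge\kappa$.

**Theorem 1.** *The estimators $\hat S$ and $\hat\sigma^2$ constructed below have the following properties uniformly as $n\to\infty$, with $\sigma^2$ given by (8).*

*(a) $\sqrt n(\hat S-S)/\sigma\to N(0,1)$ in distribution, and $\hat\sigma^2/\sigma^2\to1$ in probability.*

*(b) For every fixed $\tau\ge0$,*

$$\sigma_*^2\ \le\ \sigma^2\ \le\ \inf_{U\in\mathcal S(\tau)}E(\varphi-U)^2+o(1)\ \le\ E\varphi^2+o(1).$$

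The construction uses strata. Given finitely many histories at visit $k$, take an empirical $\epsilon$-net of $\mathcal F_k$ and round its members down to multiples of $\epsilon$. Group together the histories on which all the rounded functions agree. This gives at most $(1+1/\epsilon)^{N(\epsilon)}$ strata, and every $f\in\mathcal F_k$ is within root mean square distance $2\epsilon$ of its stratum means.

Thus $J$ strata achieve an accuracy $\eta(J)\le1$ that depends only on $N$ and decreases to zero. We choose and label the strata by a rule that depends only on the empirical distribution of the histories. Some strata may be empty.

Split the sample into $B+1$ blocks of size $s=\lfloor n/(B+1)\rfloor$, and set

$$J_1=\lceil s^{1/5}\rceil,\qquad \delta=\Psi\{\eta(J_1)\}+s^{-1/10},\qquad \beta=\delta^{1/4},\qquad J_2=\lceil1/\beta\rceil.$$

Let $B\to\infty$ so slowly that $s\to\infty$ and $B\beta\to0$.

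*Step 1: initial weights.* Within a block $\mathcal B$, regard $D_k$, $p_k$ and $f(H_k)$ as vectors in $\mathbb R^s$. Form $J_1$ strata at each visit, and let $\Pi_k$ replace a vector by its stratum means. For a candidate sequence $q$ of the form (1), put

$$r_l(q)=\sum_{k\ge l}(I-\Pi_k)(D_k-q_k),\qquad T(q)=\sum_la_l\sup_{f\in\mathcal F_l}\bigl|\langle(I-\Pi_l)f,\ r_l(q)\rangle\bigr|. \tag{3}$$

Let $\tilde p$ minimize $T$ to within 1, and set $\hat p_k=\Pi_kD_k+(I-\Pi_k)\tilde p_k$. The first term is a stratified Nelson–Aalen increment.

Let $\check p_{ik}$ be $\hat p_{ik}$ truncated to $[0,a_k]$. Let $\hat L_i$ be $\sum_k\{\hat p_{ik}+\ell(\check p_{ik})-\check p_{ik}\}$ truncated to $[0,A/\kappa]$. By Lemma 2 in the Appendix, $\hat L_i$ estimates $\log W_{iK}$ with mean squared error $o(s^{-1/2})$, although the individual $f_k$ may be inestimable. Define

$$\hat V_i=R_{i,K+1}\exp(\hat L_i),\qquad \hat b_{ik}=\frac{\hat V_i}{1-\check p_{ik}},$$

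$$\hat u_i=\hat V_i\Bigl\{1-\hat L_i+\sum_k\ell(\check p_{ik})\Bigr\}-\sum_k\hat b_{ik}\check p_{ik}.$$

Then $V_i\approx\hat u_i+\sum_k\hat b_{ik}p_{ik}$, which is linear in the unknown probabilities.

*Step 2: correction.* We estimate the linear term from the exits in the next block $\mathcal B'$. At visit $k$, divide the pooled histories of $\mathcal B$ and $\mathcal B'$ into $J_2$ strata. For a stratum $c$, define the imbalance

$$\Delta_{kc}(m)=\sup_{f\in\mathcal F_k}\Bigl|\sum_{i\in\mathcal B\cap c}\hat b_{ik}f(H_{ik})-\sum_{j\in\mathcal B'\cap c}m_jf(H_{jk})\Bigr|.$$

Let the values $m_{jk}\in[-M,M]$, $j\in\mathcal B'\cap c$, minimize

$$\sum_{j\in\mathcal B'\cap c}(m_j-m^0_{jk})^2+\Gamma\Delta_{kc}(m),\qquad \Gamma=\sqrt s/\beta. \tag{4}$$

The center $m^0_{jk}$ is an estimate of $m^{\mathrm{KM}}_{jk}$:

$$m^0_{jk}=\frac{\bar W_{j,k-1}}{1-\bar p_k(H_{jk})}\cdot\frac{s^{-1}\sum_{i\in\mathcal B}\hat V_i}{\max\bigl(\kappa,\ s^{-1}\sum_{l\in\mathcal B'}R_{lk}\bar W_{l,k-1}\bigr)}. \tag{5}$$

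Here $\bar W_{j,k-1}=\exp(\hat L_j)$ is obtained by running Step 1 on the first $k-1$ visits of $\mathcal B'$, with $\bar W_{j0}=1$. The function $\bar p_k$ minimizes $\sum_{i\in\mathcal B}\{D_{ik}-q(H_{ik})\}^2$ over $q\in a_k\mathcal F_k$ to within 1. Note that $m_{jk}$ is determined before the exits of $\mathcal B'$ at visit $k$ are seen.

*Step 3: estimates.* Apply Step 2 to each pair of consecutive blocks $\mathcal B_r,\mathcal B_{r+1}$, and set

$$\hat S_{(r)}=\frac1s\Bigl\{\sum_{i\in\mathcal B_r}\hat u_i+\sum_{j\in\mathcal B_{r+1}}\sum_km_{jk}D_{jk}\Bigr\},\qquad \hat S=\frac1B\sum_{r=1}^B\hat S_{(r)}. \tag{6}$$

A plug-in variance estimator like that of ZSY would call for the $p_k$. We use batch means instead:

$$\hat\sigma^2=\frac sB\Bigl\{\sum_{r=1}^B(\hat S_{(r)}-\hat S)^2+2\sum_{r=1}^{B-1}(\hat S_{(r)}-\hat S)(\hat S_{(r+1)}-\hat S)\Bigr\}. \tag{7}$$

The variance that it estimates is

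$$\sigma^2=\sigma_*^2+\frac1s\sum_kE\sum_{j\in\mathcal B'}v_{jk}(m_{jk}-m^*_{jk})^2. \tag{8}$$

The idea of correcting a weighted estimator by balancing against a second sample is due to Wang and Shah [8]. Balancing over a general function class is used in [9, 10]. Two further devices make this possible without a consistent hazard estimate. Criterion (3) recovers each subject's cumulative weight directly. Solving (4) within strata makes the variance inequality hold for all hazards in the class at once, so the true one need not be identified.

A simpler version of the estimator has a finite-sample guarantee for arbitrary classes. Take two blocks of size $s=\lfloor n/2\rfloor$. Put $\Pi_k=0$ in Step 1. In Step 2 use one stratum and minimize the imbalance alone over $[-M,M]^s$. Call the result $\tilde S$. With independent random signs $\omega_i$, let

$$\mathfrak R_k=E\sup_{f\in\mathcal F_k}\Bigl|s^{-1}\sum_{i\le s}\omega_if(H_{ik})\Bigr|.$$

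**Theorem 2.** *Under (1) alone, $E|\tilde S-S|\le C(s^{-1/2}+\sum_ka_k\mathfrak R_k)$, where $C$ depends only on $A$ and $\kappa$.*

To compare two strategies, use the same blocks for both and apply (6) and (7) to the differences of the $\hat S_{(r)}$. The proof of Theorem 1(a) applies to the difference whenever its asymptotic variance stays away from zero. The variance comparison in (b) is for each strategy separately.

## Examples and a Converse

The results are theoretical. The tuning sequences converge slowly, Step 1 may be hard to compute, and we report no simulations. We describe instead which models are covered and which cannot be.

Standard entropy bounds [11, Sections 2.6–2.7] give (2) in each of the following cases, with $d$ time-updated covariates $Z_k$ and a different member of the class at every visit.

- Logistic regression with unrestricted coefficients $\gamma_k$. The class consists of the functions $R_k\min\{1,\operatorname{expit}(\gamma^TZ_k)/a_k\}$.
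- A Hölder ball on $[0,1]^d$ with smoothness greater than $d/2$.
- A Lipschitz link applied to a sum of trees of bounded depth, or of sigmoid units, with bounded total weight.

Suppose that $a_k=1/K$. Changing $f_k$ at one visit then changes the law of the sample by at most $n/K$ in total variation. Hence no $f_k$ can be estimated uniformly consistently when $K/n\to\infty$, yet Theorem 1 still applies.

Now fix a law in the setting of ZSY, with time on a grid, $E|Z_1|^2<\infty$, and $p_1$ bounded away from $0$ and $a_1$. Difference quotients show that the logistic scores are $L_2$ limits of elements of $\bigcup_\tau\mathcal S(\tau)$. The influence function $\psi$ of ZSY is the residual of $\varphi$ on these scores. Therefore $\limsup\sigma^2\le\operatorname{Var}\psi$, and their variance reduction is retained.

For the converse, let $\mathcal F$ be any class of $[0,1]$-valued functions that contains a positive constant. It need not be convex. Consider (1) with $\mathcal F_k=\{R_kf(Z_k):f\in\mathcal F\}$, $a_k=1/K$, $K\ge2$, $A=1$ and $\kappa=1/4$.

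Points $z_1,\dots,z_\nu$ are *$\epsilon$-shattered* if there are levels $c_j$ such that, for every sign vector $\omega$, some $f\in\mathcal F$ has $\omega_j\{f(z_j)-c_j\}\ge\epsilon$ for all $j$. Let $\operatorname{fat}(\epsilon)$ be the supremum of such $\nu$.

**Theorem 3.** *(a) If $\epsilon^2\operatorname{fat}(\epsilon)\not\to0$ as $\epsilon\to0$, then no estimator satisfies $\sqrt n(\hat S-S)/\sigma\to N(0,1)$ uniformly with a bounded nonrandom scale $\sigma$.*

*(b) If $\limsup_{\epsilon\to0}\epsilon^2\operatorname{fat}(\epsilon)=\infty$, then*

$$\limsup_n\ \sqrt n\,\sup_K\,\inf_{\hat S}\,\sup_PE_P|\hat S-S|=\infty.$$

Mendelson and Vershynin [12] proved that $\log N(\epsilon)\le C\operatorname{fat}(c\epsilon)\log(2/\epsilon)$ for the uniform covering numbers, with absolute constants $C$ and $c$. Consequently, **if $\operatorname{fat}(\epsilon)\asymp\epsilon^{-\rho}$, the conclusions of Theorem 1 are attainable if and only if $\rho<2$.**

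## Appendix

Until the proof of Theorem 2, $C$ depends only on $A$, $\kappa$ and $\Psi(1)$, and $s$ is large enough that $\beta\le1$. The Euclidean norm is $|\cdot|$.

Given the histories at visit $k$, the exits are independent Bernoulli variables with means at most $a_k$. A Bernoulli variable with mean $p$ satisfies $E\exp\{x(D-p)\}\le\exp(px^2)$ for $|x|\le1$. Hence, if the vectors $x_k$ are known before the exits at visit $k$, with $\|x_k\|_\infty\le1$ and $|x_k|\le h$, then

$$E\exp\sum_k\langle x_k,e_k\rangle\le\exp(Ah^2). \tag{9}$$

**Lemma 1.** *Fix a visit and at most $s$ histories. Let $\Pi$ be the projection for $J_1$ strata, and let $\mathcal R=\{(I-\Pi)f:f\in\mathcal F_k\}$.*

*(a) If $\xi$ has independent centered coordinates bounded by $1+A$, then $E\sup_{x\in\mathcal R}|\langle x,\xi\rangle|\le C\delta\sqrt s$.*

*(b) The same bound holds for any random vector $\zeta$ such that $E|\zeta|^2\le AJ_1$ and $E\exp\langle x,\zeta\rangle\le\exp(A|x|^2)$ whenever $\|x\|_\infty\le1$.*

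*(c) For independent random signs $\omega_i$ and $0<\alpha\le1$,*

$$E\sup_{f\in\mathcal D_k}\sum_i(\omega_if_i-\alpha|f_i|)\le C\delta\sqrt s/\alpha.$$

*Proof.* Write $\eta=\eta(J_1)$. The elements of $\mathcal R$ have entries in $[-1,1]$ and norm at most $\eta\sqrt s$. The set $\mathcal R$ has an $\epsilon\sqrt s$-net of size at most $N(\epsilon)$. Part (a) follows from Hoeffding's inequality and Dudley's entropy bound [11, Section 2.2].

For (b), consider $L$ vectors with norm at most $h$ and entries in $[-2,2]$. The exponential bound gives

$$E\max|\langle x,\zeta\rangle|\le\inf_{0<\lambda\le1/2}\{\lambda^{-1}\log2L+A\lambda h^2\}\le C\{h\sqrt{\log2L}+\log2L\}.$$

Chain from zero through the nets with $\epsilon_l=2^{-l}\eta$, stopping at the first $\epsilon_l\le s^{-1/5}$. At level $l\ge1$ there are at most $N(\epsilon_l)^2$ links, each of norm at most $3\epsilon_l\sqrt s$. The square root terms sum to at most $C\sqrt s\,\Psi(\eta)$. Since $\log2N(\epsilon)\le\Psi(1)^2/\epsilon^2$, the other terms sum to at most $Cs^{2/5}$. By the Cauchy–Schwarz inequality, the final remainder contributes at most $s^{-1/5}\sqrt{sAJ_1}\le Cs^{2/5}$. This proves (b).

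For (c), $|f_i|\le1$ implies $xf_i-\alpha|f_i|\le x^2/(4\alpha)$ for all real $x$. Thus

$$\sum_i(\omega_if_i-\alpha|f_i|)\le\langle\omega,(I-\Pi)f\rangle+|\Pi\omega|^2/(4\alpha).$$

The first term is linear in $f$, so (a) bounds its expected supremum over $\mathcal D_k$. Finally, $E|\Pi\omega|^2\le J_1$. ∎

**Lemma 2.** *Let $L_i=\log W_{iK}$ and $\mathcal E_i=(\hat L_i-L_i)^2+\sum_k(\check p_{ik}-p_{ik})^2$. Then $E\sum_{i\in\mathcal B}\mathcal E_i\le C\delta\sqrt s$, and*

$$\Bigl|V_i-\hat u_i-\sum_k\hat b_{ik}p_{ik}\Bigr|\le C\mathcal E_i,\qquad(\hat b_{ik}-b_{ik})^2\le C\mathcal E_i. \tag{10}$$

*Proof.* We have $r_l(p)=\xi_l-\zeta_l$, where $\xi_l=\sum_{k\ge l}e_k$ and $\zeta_l=\sum_{k\ge l}\Pi_ke_k$. Condition on the histories at visit $l$. This fixes $\Pi_l$ and the vectors $f\in\mathcal F_l$. Subjects are independent and exit at most once, so $\xi_l$ satisfies Lemma 1(a).

The increments of $\zeta_l$ are orthogonal, with $E|\Pi_ke_k|^2\le a_kJ_1$. Averaging within strata contracts both norms in (9), so we may take $x_k=\Pi_kx$ there. Thus $\zeta_l$ satisfies Lemma 1(b). Summing over $l$ with weights $a_l$ gives

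$$ET(p)\le C\delta\sqrt s.$$

Put $d_k=(I-\Pi_k)(p_k-\tilde p_k)$. Then $r_l(\tilde p)-r_l(p)=\sum_{k\ge l}d_k$, and

$$
\begin{aligned}
\Bigl|\sum_kd_k\Bigr|^2+\sum_k|d_k|^2&=2\sum_l\Bigl\langle d_l,\sum_{k\ge l}d_k\Bigr\rangle\\
&=2\sum_l\langle d_l,r_l(\tilde p)-r_l(p)\rangle\\
&\le4\{T(\tilde p)+T(p)\}\le8T(p)+4.
\end{aligned}
\tag{11}
$$

The first inequality holds because $d_l$ is $a_l(I-\Pi_l)$ applied to a difference of two members of $\mathcal F_l$. Since $\hat p_k-p_k=\Pi_ke_k-d_k$, we obtain

$$E\Bigl|\sum_k(\hat p_k-p_k)\Bigr|^2+\sum_kE|\hat p_k-p_k|^2\le C\{J_1+ET(p)+1\}\le C\delta\sqrt s.$$

Neither truncation increases the error. On $[0,a_k]$ the function $\ell(x)-x$ has derivative at most $a_k/\kappa$. Therefore

$$|\hat L_i-L_i|\le\Bigl|\sum_k(\hat p_{ik}-p_{ik})\Bigr|+\frac{\sqrt A}{\kappa}\Bigl\{\sum_k(\hat p_{ik}-p_{ik})^2\Bigr\}^{1/2},$$

which proves the first claim. For (10), combine the two Taylor expansions

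$$\exp(L_i)=\exp(\hat L_i)(1+L_i-\hat L_i)+O(\mathcal E_i),$$

$$L_i=\sum_k\Bigl\{\ell(\check p_{ik})+\frac{p_{ik}-\check p_{ik}}{1-\check p_{ik}}\Bigr\}+O(\mathcal E_i).$$

The bound on $\hat b_{ik}-b_{ik}$ follows from Lipschitz continuity on the truncation ranges. ∎

**Lemma 3.** *For each visit $k$ and stratum label $c$ in Step 2, there is a vector $m^\dagger$ on $\mathcal B'\cap c$ such that $|m_j^\dagger-m^*_{jk}|\le\beta$ for all $j$ and $E\Delta_{kc}(m^\dagger)\le C\delta\sqrt s/\beta$.*

*Proof.* We drop the index $k$ and restrict all sums to the stratum. By the minimax theorem,

$$\min_{\|x\|_\infty\le\beta}\Delta_c(m^*+x)=\sup_{f\in\mathcal D}\Bigl\{\sum_{\mathcal B}\hat b_if_i-\sum_{\mathcal B'}(m_j^*f_j+\beta|f_j|)\Bigr\}.$$

We have $(\hat b_i-b_i)f_i\le\beta|f_i|/2+(\hat b_i-b_i)^2/(2\beta)$. By Lemma 2, the last terms contribute at most $C\delta\sqrt s/\beta$ in expectation.

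Given $\mathcal B$ and the current histories of $\mathcal B'$, the stratum is fixed and $m_j^*$ is the conditional mean of $b_j$. Jensen's inequality lets us replace $m_j^*$ by $b_j$. With $\chi_i(x)=b_ix+3\beta|x|/4$, it remains to bound

$$E\sup_{f\in\mathcal D}\Bigl\{\sum_{\mathcal B}\chi_i(f_i)-\sum_{\mathcal B'}\chi_j(f_j)-\frac\beta4\sum_{\mathcal B\cup\mathcal B'}|f_i|\Bigr\}.$$

Pair the subjects of the two blocks. Exchanging the members of any pairs preserves the joint law and the labelled strata. Making the exchanges at random and splitting the supremum bounds the last display by

$$2E\sup_{f\in\mathcal D}\sum_{\mathcal B}\Bigl\{\omega_i\chi_i(f_i)-\frac\beta4|f_i|\Bigr\}.$$

We use the contraction inequality in the following form [13, Lemma 5]. For $M$-Lipschitz functions $\chi_i$ and any function $F$,

$$E\sup_f\Bigl\{F(f)+\sum_i\omega_i\chi_i(f_i)\Bigr\}\le E\sup_f\Bigl\{F(f)+M\sum_i\omega_if_i\Bigr\}.$$

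Apply it conditionally on the data, and then use Lemma 1(c) with $\alpha=\beta/(4M)$. ∎

**Lemma 4.** *For each $k$, $E\sum_c\Delta_{kc}(m_{\cdot k})\le C\beta\sqrt s$. If $v_kg_k\in\tau a_k\mathcal D_k$, then also*

$$\frac1sE\sum_{j\in\mathcal B'}v_{jk}(m_{jk}-m^*_{jk})^2\le E\{v_k(m_k^{\mathrm{KM}}-g_k-m_k^*)^2\}+Ca_k\{(1+\tau)\beta+\eta(J_2)\}.$$

*Proof.* Again drop $k$. The vector $m^\dagger$ has entries in $[-M,M]$. By strong convexity, the value of (4) at $m^\dagger$ exceeds its minimum by at least $|m-m^\dagger|^2$. Rearranging gives

$$2\sum_{j\in\mathcal B'\cap c}(m_j-m_j^0)(m_j-m_j^\dagger)+\Gamma\Delta_c(m)\le\Gamma\Delta_c(m^\dagger). \tag{12}$$

By Lemma 3, the right sides have total expectation at most $C\Gamma J_2\delta\sqrt s/\beta\le Cs\beta$. All entries are bounded, so the first terms on the left sum to at least $-Cs$. Dividing by $\Gamma$ proves the first claim.

Next, symmetrization, contraction and (2) give the usual least squares bound $E\{\bar p(H)-p(H)\}^2\le Cs^{-1/2}$ for a new subject. Apply Lemma 2 to $\mathcal B$ and to the first $k-1$ visits of $\mathcal B'$. Each ingredient of (5) then has average mean squared error at most $Cs^{-1/2}$. Since $S_{k-1}\ge S\ge\kappa$,

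$$E\sum_j|m_j^0-m_j^{\mathrm{KM}}|\le Cs^{3/4}\le Cs\beta.$$

Let $\pi_c$ be the pooled mean of the true $p$ in stratum $c$, and put $\bar v_c=\pi_c(1-\pi_c)\in[0,a]$. By the construction of the strata, $\sum_j|v_j-\bar v_{c(j)}|\le2as\,\eta(J_2)$.

Drop $\Gamma\Delta_c(m)$ from (12), multiply by $\bar v_c$, and sum over $c$. Then replace $\bar v$ by $v$, $m^0$ by $m^{\mathrm{KM}}$, and $m^\dagger$ by $m^*$. This gives

$$E\sum_jv_j(m_j-m_j^{\mathrm{KM}})(m_j-m_j^*)\le Cas\{\beta+\eta(J_2)\}.$$

Because $vg\in\tau a\mathcal D$, we also have

$$E\Bigl|\sum_jv_jg_j(m_j-m_j^*)\Bigr|\le\tau a\Bigl[E\sum_c\{\Delta_c(m)+\Delta_c(m^\dagger)\}+s\beta\Bigr]\le C\tau as\beta.$$

Add the last two bounds. The result follows from $x^2-z^2\le2x(x-z)$, with $x=m_j-m_j^*$ and $z=m_j^{\mathrm{KM}}-g_j-m_j^*$. ∎

*Proof of Theorem 1.* Define

$$X_r=s^{-1/2}\sum_{i\in\mathcal B_r}(V_i-S),\qquad Y_r=s^{-1/2}\sum_{j\in\mathcal B_r}\sum_km_{jk}e_{jk}\quad(r\ge2),$$

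and put $G_r=X_r+Y_{r+1}$. Write $D=e+p$ in (6), and use (10) and $p_k\in a_k\mathcal F_k$. We obtain

$$\bigl|s(\hat S_{(r)}-S)-\sqrt s\,G_r\bigr|\le C\sum_{i\in\mathcal B_r}\mathcal E_i+\sum_ka_k\sum_c\Delta_{kc}(m_{\cdot k}). \tag{13}$$

Lemmas 2 and 4 therefore give

$$E\sum_{r=1}^B\bigl|\sqrt s(\hat S_{(r)}-S)-G_r\bigr|\le CB\beta\to0. \tag{14}$$

The variable $G_r$ is a fixed function of blocks $r$ and $r+1$, so the sequence is stationary and 1-dependent. Given the earlier blocks, $Y_r$ is a sum of martingale differences. Hence $EG_r=0$ and

$$EG_1^2+2EG_1G_2=E(X_2+Y_2)^2.$$

We identify this with (8). Since $VD_k=0$, we have $E(Ve_k\mid H_k)=-v_km_k^*$, and so $E(\varphi^*e_k\mid H_k)=0$. Given the previous block and all current histories, the $m_{jk}$ are fixed and the futures of different subjects are independent. It follows that the two sums in

$$\sqrt s(X_2+Y_2)=\sum_j\varphi_j^*+\sum_k\sum_j(m_{jk}-m^*_{jk})e_{jk}$$

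are orthogonal, as are the terms of the second sum. Thus $E(X_2+Y_2)^2=\sigma^2$. The same orthogonality gives

$$E\Bigl(\varphi-\sum_kg_ke_k\Bigr)^2=\sigma_*^2+\sum_kE\{v_k(m_k^{\mathrm{KM}}-g_k-m_k^*)^2\}.$$

Summing Lemma 4 over $k$ proves (b).

Apply (9) with $x_k=\pm m_{\cdot k}/(M\sqrt s)$ to get $E\exp(\pm Y_r/M)\le\exp(A)$. As $V$ is bounded, $EG_r^4\le C$. Also $\operatorname{Var}\sum_rG_r=B\sigma^2+O(1)$ and $\sigma\ge\kappa$.

For a centered 1-dependent sum of variance one, the Kolmogorov distance to the standard normal law is at most an absolute constant times the sum of the third absolute moments [14]. For the standardized sum of the $G_r$, this distance is $O(B^{-1/2})$. Together with (14) and $Bs/n\to1$, this proves asymptotic normality.

Finally, the averages of $G_r$, $G_r^2$ and $G_rG_{r+1}$ have variances $O(1/B)$. By (14), $\hat\sigma^2-\sigma^2\to0$ in probability. All the bounds are uniform. ∎

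*Proof of Theorem 2.* Put $\mathfrak R=\sum_ka_k\mathfrak R_k$. With $\Pi_k=0$ we have $r_l(p)=\xi_l$. Conditional symmetrization and contraction give $ET(p)\le Cs\mathfrak R$. The argument from (11) onward gives $E\sum_i\mathcal E_i\le C(1+s\mathfrak R)$.

Repeat the proof of Lemma 3 with $\beta=1$, and discard the negative term after contraction. The minimal imbalance at visit $k$ then has expectation at most $C(s\mathfrak R_k+1+s\mathfrak R)$. Substitute these bounds in (13) and use $EG_1^2\le C$. ∎

*Proof of Theorem 3.* We adapt the mixture method of Robins, Tchetgen Tchetgen, Li and van der Vaart [15]. Constants may now depend on the positive constant function $c_0\in\mathcal F$.

Let $z_1,\dots,z_\nu$ be $\epsilon$-shattered, with $\nu$ even. The convex hull of the $2^\nu$ witnessing vectors contains the cube $\prod_j[c_j-\epsilon,c_j+\epsilon]$, because its support function dominates that of the cube. Average with $c_0$. For a small fixed $\alpha>0$, the convex hull of $\mathcal F$ on these points then contains every vector

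$$\lambda_j=(c_j+c_0)/2+\omega_j\alpha\epsilon.$$

Let $Z$ be uniform on the points and constant in time. First use the exit probability $\lambda_j/K$ at every visit, and allow failure only after the last visit.

Given $Z=z_j$, take as reference law the average of the two exit-time laws for $\omega_j=\pm1$, followed by a fair coin for survival. The exit-time likelihood ratio is $1+\omega_jh_j$, where $|h_j|\le C\alpha\epsilon\le1/4$. On the event of no exit, $h_j=-\theta_j$ with $\theta_j\ge\tanh(\alpha\epsilon)$. Both facts follow by differentiating the logarithms of $(\lambda/K)(1-\lambda/K)^{k-1}$ and $(1-\lambda/K)^K$.

Let $y=1,-1,0$ denote survival, failure and exit. For $u=\pm1$, use the density

$$1+\omega_j\{h_j+uy(1-\theta_j^2)/4\}.$$

The survival probability given no exit is then $\mu_j=1/2+u(\omega_j+\theta_j)/8$. Pair the points and give the members of each pair opposite signs, independently and uniformly across pairs. For every such sign vector,

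$$S=\frac12+\frac u{8\nu}\sum_j\theta_j,\qquad\text{so that}\qquad u(S-1/2)\ge c_1\epsilon.$$

Let $P_u$ be the resulting mixture law of the sample. Condition on which pair contains each subject. This allocation has the same law for both values of $u$, and the pairs are conditionally independent.

A pair with at most one subject has the same law for both values of $u$. For a pair with $r\ge2$ subjects, deleting $h_j$ from the densities gives a mixture that does not depend on $u$. By convexity and tensorization, the deletion costs at most $Cr\epsilon^2$ in squared Hellinger distance. Each pair therefore contributes at most $Cr(r-1)\epsilon^2$. The expected sum of $r(r-1)$ over pairs is at most $2n^2/\nu$, so

$$\|P_1-P_{-1}\|_{\mathrm{TV}}\le Cn\epsilon/\sqrt\nu. \tag{15}$$

We now return from the convex hull to $\mathcal F$. Given $\omega$, draw $f_1,\dots,f_K$ independently from a finitely supported law on $\mathcal F$ with mean $\lambda$, and keep the $\mu_j$. This leaves $S$ unchanged.

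For $K\ge n$, the law of the exits at one visit is within $C(n/K)^2$ in total variation of a law with at most one exit that is affine in $f_k$. Coupling visit by visit shows that each $P_u$ changes by at most $Cn^2/K$. We take $K$ so large that (15) is preserved. Every law in the new mixtures belongs to the model, since $3/8\le S\le5/8$ and

$$\sigma_*^2\ge\operatorname{Var}\mu(Z)+E[\mu(Z)\{1-\mu(Z)\}]=S(1-S).$$

For (a), choose $\epsilon\to0$ and $\nu$ so that $\nu\epsilon^2$ has a finite positive limit. Let $n=\lfloor\gamma\nu\rfloor$ for a small fixed $\gamma$. Uniform normality with a bounded scale would imply

$$\liminf\{P_1(\hat S>1/2)-P_{-1}(\hat S>1/2)\}\ge c_2\sqrt\gamma.$$

By (15), this difference is at most $C\gamma$. For small $\gamma$ this is a contradiction.

For (b), choose $\epsilon\to0$ and $\nu$ with $\nu\epsilon^2\to\infty$, and let $n=\lfloor\gamma\sqrt\nu/\epsilon\rfloor$. For small $\gamma$, the distance in (15) is at most $1/2$. Every estimator then has maximal mean absolute error at least $c_1\epsilon/2$, while $\sqrt n\,\epsilon\to\infty$. ∎
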